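\documentclass[letterpaper]{article}
\usepackage[left=3cm, right=3cm, top=3cm]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\as}{\alpha^{\star}}

\begin{document}

\title{Exact Convergence Rates for Jackson Networks with Random Initial Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the exponential rate at which a stable open Jackson network of single-server queues, with any number of nodes and any routing, converges in total variation from a random initial condition. To each initial distribution we attach a number $\theta$, the smallest of a list of M/M/1 rates, one for each node. We prove that the convergence rate is at least $\min\{\theta,\as\}$, where $\as$ is the rate from the empty state, and that it equals $\theta$ whenever $\theta<\as$. For a network that starts in equilibrium and undergoes a change in its arrival rates, service rates or routing, $\theta$ has a closed form, and the rate equals $\min\{\theta,\as\}$ for almost every vector of initial loads. The constant $\as$ is known for queues in series, and we bound it explicitly in general. The proof shows that, on the exponential scale, the moment generating function of the hitting time to a large finite set is that of the slowest of these M/M/1 queues.
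\end{abstract}

\section{Introduction}
This paper studies how fast a network of queues recovers from a change in its parameters. Take, for example, three exponential servers in series, in equilibrium with arrival rate $1$ and service rates $(4,\frac{10}{9},5)$. At time $0$ the middle server is repaired, and its rate rises to $100$. We will see that the distance to the new equilibrium decays with exponent exactly $\frac{7}{18}$, whereas the exponent from the empty state is $1$. The value $\frac{7}{18}$ is set by the third queue, which was not perturbed and is the bottleneck of neither the old network nor the new one.

Throughout, a \emph{network} is a stable open Jackson network with $d$ single-server nodes and parameters $r=(\lambda,\mu,P)$. Customers arrive at node $i$ from outside at Poisson rate $\lambda_i\geq0$ and are served there at exponential rate $\mu_i$. They then move to node $j$ with probability $p_{ij}$, or leave with probability $p_{i0}=1-\sum_{j=1}^dp_{ij}$. The matrix $P=(p_{ij})_{i,j=1}^d$ has spectral radius less than one, and without loss of generality $p_{ii}=0$. The throughputs $\nu=\lambda(I-P)^{-1}$ satisfy $0<\nu_i<\mu_i$, and $\rho_i=\nu_i/\mu_i$ is the \emph{load} of node $i$. The queue length process $\{X_t\}$ on $\mathbb{Z}_+^d$ has the stationary distribution
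$$\pi(x)=\pi_\rho(x)=\prod_{i=1}^d(1-\rho_i)\rho_i^{x_i}.$$

\begin{definition}
For an initial distribution $\eta$, let $D_\eta(t)=\sup_A|\Pb_\eta(X_t\in A)-\pi(A)|$ be the total variation distance from equilibrium. The \emph{convergence rate} from $\eta$ is
$$\alpha(\eta)=\sup\{\alpha\geq0: D_\eta(t)=O(e^{-\alpha t})\}.$$
We write $\as=\alpha(\delta_0)$ for the rate from the empty state.
\end{definition}

The number $1/\as$ is the classical relaxation time of the network. It need not describe recovery from a disruption. If the network was in equilibrium under other parameters $r_0$, then its initial state is unbounded, and rare large backlogs can dominate $D_\eta(t)$. Gaudio, Amin and Jaillet \cite{GAJ} posed the problem of finding the rate in this situation. They bounded it from below for one M/M/1 queue, and left its value open when the arrival rate drops sharply.

We treat all networks and all initial distributions. Theorem \ref{main} gives an explicit number $\theta(\eta)$ such that $\eta$ converges at a rate below $\as$ if and only if $\theta(\eta)<\as$, and in that case the rate is $\theta(\eta)$. The formula depends on $\eta$ through only $d$ numbers: for each node, the tail parameter of the number of initial customers who will visit it. No ordering between $\eta$ and $\pi$ is assumed.

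Theorem \ref{perturbed} specializes to a start in another equilibrium. There the rate equals $\min\{\theta,\as\}$ for almost every vector of old loads. It also does so whenever the loads move in one direction and every node can be reached from a node whose load changed. We do not compute $\as$ in general. An explicit lower bound on it (Corollary \ref{explicit}) makes the answer fully explicit whenever some old load is close enough to one.

\section{Related work}
Lund, Meyn and Tweedie \cite{LMT} bounded the convergence of stochastically ordered processes on $[0,\infty)$ by the moment generating function (MGF) of the hitting time to zero. Roberts and Tweedie \cite{RT} gave related bounds from drift conditions. Gaudio, Amin and Jaillet carried the hitting time method over to processes started in another equilibrium, with the following application.

\begin{theorem}[\cite{GAJ}]\label{gaj}
Suppose that an M/M/1 queue with service rate $\mu$ is in equilibrium, and that its arrival rate changes from $\lambda_0<\mu$ to $\lambda<\mu$. The convergence rate is at least $(\sqrt\mu-\sqrt\lambda)^2$ if $\lambda_0\leq\sqrt{\lambda\mu}$, and at least $\lambda+\mu-\lambda_0-\lambda\mu/\lambda_0$ otherwise.
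\end{theorem}

Their computation splits the hitting time from $x$ into $x$ independent busy periods. This is not available in a network, where queues drain at the same time and refill one another.

Work on networks has concentrated on fixed initial states. Fayolle, Malyshev, Menshikov and Sidorenko \cite{FMMS} proved exponential ergodicity, and bounds on the spectral gap appear in \cite{LS,MX}. Blanc \cite{Blanc} found the relaxation time of two queues in series; see also \cite{BvD}. His conjecture for longer series was proved by Dieker and Warren. We use their result only in Section \ref{series}.

\begin{theorem}[\cite{DW}]\label{dw}
For stable queues in series with arrival rate $\lambda$ at the first node and service rates $\mu_1,\dots,\mu_d$, we have $\Pb_0(X_t=0)-\pi(0)=O(e^{-\alpha t})$ for every $\alpha<\min_i(\sqrt{\mu_i}-\sqrt\lambda)^2$.
\end{theorem}

The closest work in method is that of Ignatiouk-Robert and Tibi \cite{IT}. The $d$ exponential functions in \eqref{H} below, their drifts $\varphi_i$, and the constant $\alpha_e$ all come from that paper, where they are used to bound the essential spectral radius. It is shown there that the sum of the $d$ functions is a drift function when their parameters satisfy a compatibility condition. For a random initial condition we need the drift function of slowest growth. This dictates the parameters, and the condition then fails already for two queues in series with $\mu_2<\mu_1$. We instead integrate over a continuum of exponentials, and show that the integral grows no faster than the largest of the $d$ functions.

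Smoothed combinations of finitely many exponents are also used in importance sampling for Jackson networks \cite{DuW}. The exponential change of measure in Section \ref{lower} is a standard tool in their large deviations theory \cite{IR,McD}.

\section{Main result}
We first attach an M/M/1 queue to each node. We write $|x|=\sum_ix_i$, $e_i$ for the unit vectors, and $\A$ for the generator. Positive constants $c,C$ may change from line to line, but never depend on $x$ or $t$.

\begin{definition}
Let $K=(I-P)^{-1}$, and let $Q_{ji}=K_{ji}/K_{ii}$ be the probability that a customer now at node $j$ visits node $i$, so that $Q_{ii}=1$. The \emph{effective queue} of node $i$ is the M/M/1 queue with arrival and service rates
$$a_i=\frac{\nu_i}{K_{ii}}=\sum_j\lambda_jQ_{ji},\qquad m_i=\frac{\mu_i}{K_{ii}}.$$
Let $\alpha_e=\min_i(\sqrt{m_i}-\sqrt{a_i})^2$.
\end{definition}

Thus $a_i$ is the arrival rate of customers who will visit $i$, and $m_i$ is the rate at which a busy node $i$ releases customers who never return to it.

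\begin{definition}
Let $X_0\sim\eta$, and let $N_i$ be the number of customers present at time $0$ whose route includes node $i$. Define $s_i(\eta)=\limsup_n\Pb(N_i=n)^{1/n}\in[0,1]$ and
$$\theta(\eta)=\min_if_i(s_i(\eta)),\qquad
f_i(s)=\begin{cases}(\sqrt{m_i}-\sqrt{a_i})^2&\text{if }s\leq\sqrt{\rho_i},\\ (1-s)(m_i-a_i/s)&\text{if }s>\sqrt{\rho_i}.\end{cases}$$
\end{definition}

The value $f_i(s)$ is the bound of Theorem \ref{gaj} for the effective queue of node $i$, started from load $s$. Our main result is the following.

\begin{theorem}\label{main}
For every network and every initial distribution $\eta$,
\begin{enumerate}
\item[(i)] $\alpha(\eta)\geq\min\{\theta(\eta),\as\}$;
\item[(ii)] $\alpha(\eta)\leq\theta(\eta)$ if $\theta(\eta)<\alpha_e$.
\end{enumerate}
Moreover $\as\leq\alpha_e$. In particular, $\alpha(\eta)=\theta(\eta)$ whenever $\theta(\eta)<\as$.
\end{theorem}

To prepare for the proof, let
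$$\varphi_i(\gamma)=\gamma\left(\frac{m_i}{1+\gamma}-a_i\right).$$
This function is strictly concave on $[0,\infty)$, and $f_i(s)=\max\{\varphi_i(\gamma):0\leq\gamma\leq1/s-1\}$. In particular $\theta(\eta)\leq\alpha_e$. For $0<\alpha<\alpha_e$ the equation $\varphi_i(\gamma)=\alpha$, that is, $a_i\gamma^2-(m_i-a_i-\alpha)\gamma+\alpha=0$, has two distinct positive roots. The smaller one, $\gamma_i(\alpha)$, satisfies
\begin{equation}\label{root}
1+\gamma_i(\alpha)=\frac{1}{2a_i}\left(a_i+m_i-\alpha-\sqrt{(a_i+m_i-\alpha)^2-4a_im_i}\right),
\end{equation}
which is the MGF of the busy period of the effective queue. Define
\begin{equation}\label{H}
H_\alpha(x)=\max_i\prod_j\left(1+\gamma_i(\alpha)Q_{ji}\right)^{x_j}.
\end{equation}
Routes are independent, so $\E(1+\gamma)^{N_i}=\E\prod_j(1+\gamma Q_{ji})^{(X_0)_j}$. The generating function of $N_i$ has radius of convergence $1/s_i(\eta)$. Hence, for $0<\alpha<\alpha_e$,
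\begin{equation}\label{integrable}
\alpha<\theta(\eta)\implies\eta(H_\alpha)<\infty\implies\alpha\leq\theta(\eta).
\end{equation}

We also need the geometric mean $b_i=b_i(\alpha)=\sqrt{\alpha/a_i}$ of the two roots. For all $i,k$ and $0<\alpha<\alpha_e$,
\begin{equation}\label{b}
\gamma_i(\alpha)<b_i,\qquad\varphi_i(b_i)>\alpha,\qquad\rho_i(1+b_i)^2<1,\qquad Q_{ki}b_i\leq b_k.
\end{equation}
The first two hold because $b_i$ lies between the roots, and the third says $\sqrt\alpha<\sqrt{m_i}-\sqrt{a_i}$. For the last, $Q_{ji}\geq Q_{jk}Q_{ki}$ gives $a_i\geq a_kQ_{ki}$, so $b_k/b_i=\sqrt{a_i/a_k}\geq\sqrt{Q_{ki}}\geq Q_{ki}$. This last inequality holds for every $\alpha>0$. From \eqref{b} we get $\rho_j(1+\gamma_i(\alpha)Q_{ji})<1$, and therefore
\begin{equation}\label{piH}
\pi(H_\alpha)<\infty\qquad\text{for }0<\alpha<\alpha_e.
\end{equation}

The main step is to identify the MGF of the hitting time $\tau_E=\inf\{t\geq0:X_t\in E\}$ to a large finite set. It is proved in Section \ref{hitting}.

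\begin{theorem}\label{MGF}
Let $0<\alpha<\alpha'<\alpha_e$.
\begin{enumerate}
\item[(i)] There is a finite nonempty set $E$ such that $\E_x[e^{\alpha\tau_E}]\leq H_{\alpha'}(x)$ for all $x$.
\item[(ii)] For every finite nonempty set $E$ there is $c>0$ such that $\E_x[e^{\alpha\tau_E}]\geq cH_\alpha(x)$ for all $x$.
\end{enumerate}
\end{theorem}

We couple all initial states by independent Poisson clocks. A clock of rate $\lambda_k$ adds a customer at $k$. A clock of rate $\mu_kp_{kl}$, for $0\leq l\leq d$, moves a customer from $k$ to $l$ if $k$ is nonempty, where $l=0$ is the outside. Let $X^x_t$ be the resulting process from $x$. Random initial states are always independent of the clocks. If $x\leq y$ coordinatewise, then $X^x_t\leq X_t^y$ and $|X^y_t-X^x_t|$ is nonincreasing. Let $T_x=\inf\{t:X^x_t=X^0_t\}$. The next lemma is deduced in the Appendix from the results of Section \ref{hitting}.

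\begin{lemma}\label{star}
We have $\as=\sup\{\alpha\geq0:\E[e^{\alpha T_x}]<\infty\text{ for all }x\}\leq\alpha_e$. If $0<\alpha<\as$ and $\alpha<\alpha'<\alpha_e$, then $\E[e^{\alpha T_x}]\leq CH_{\alpha'}(x)$ for all $x$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{main}]
(i) Let $0<\alpha<\alpha'<\min\{\theta(\eta),\as\}$ and $Y\sim\eta$. The coupling inequality, Markov's inequality and Lemma \ref{star} give
$$D_\eta(t)\leq\Pb(T_Y>t)+D_{\delta_0}(t)\leq C\,\eta(H_{\alpha'})\,e^{-\alpha t},$$
and $\eta(H_{\alpha'})<\infty$ by \eqref{integrable}.

(ii) Let $0<\alpha<\alpha'<\min\{\alpha(\eta),\alpha_e\}$, and take $E$ from Theorem \ref{MGF}(i). Write $q(y,z)$ for the transition rates, and for $y\in E$ put $k_y(s)=\sum_{z\notin E}q(y,z)\Pb_z(\tau_E>s)$. The sum has finitely many nonzero terms, so $k_y(s)\leq Ce^{-\alpha s}$. Decomposing at the last exit from $E$ before time $t$,
$$\Pb_\eta(X_t\notin E)=\Pb_\eta(\tau_E>t)+\sum_{y\in E}\int_0^t\Pb_\eta(X_{t-s}=y)\,k_y(s)\,ds.$$
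Subtract the same identity for $\pi$. Using \eqref{piH} and $\alpha<\alpha(\eta)$, we obtain
$$\Pb_\eta(\tau_E>t)\leq\Pb_\pi(\tau_E>t)+D_\eta(t)+C\int_0^tD_\eta(t-s)e^{-\alpha s}\,ds\leq C(1+t)e^{-\alpha t}.$$
Thus $\E_\eta[e^{\alpha_1\tau_E}]<\infty$ for every $\alpha_1\in(0,\alpha)$. Theorem \ref{MGF}(ii) gives $\eta(H_{\alpha_1})<\infty$, and \eqref{integrable} gives $\alpha_1\leq\theta(\eta)$. We conclude that $\min\{\alpha(\eta),\alpha_e\}\leq\theta(\eta)$, which implies (ii). The inequality $\as\leq\alpha_e$ is part of Lemma \ref{star}.
\end{proof}

To check that $\theta(\eta)<\as$ we need only a lower bound on $\as$. A standard comparison of Dirichlet forms provides one; see \cite{HS,MX} for related arguments.

\begin{corollary}\label{explicit}
Let $M=\operatorname{diag}(\nu)(I-P)$ and $\Delta=\operatorname{diag}(\rho_i^{-1/2}-1)$, and let $\kappa$ be the smallest eigenvalue of $\frac12\Delta(M+M^{\top})\Delta$. Then $0<\kappa\leq\as$. Hence $\alpha(\eta)=\theta(\eta)$ whenever $\theta(\eta)<\kappa$.
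\end{corollary}

\begin{proof}
For $w\in\mathbb{R}^d$ and $w_0=0$, the traffic equations give
$$w^\top Mw=\frac12\sum_{l=1}^d\lambda_lw_l^2+\frac12\sum_{k=1}^d\sum_{l=0}^d\nu_kp_{kl}(w_k-w_l)^2.$$
Every node has a route to the outside, so this form is positive definite and $\kappa>0$. For bounded $f$ let $w_k(x)=f(x+e_k)-f(x)$. Since $\pi(x+e_k)\mu_k=\pi(x)\nu_k$, the display shows that $-\pi(f\A f)=\pi(w^\top Mw)$.

The M/M/1 queue with rates $\nu_k,\mu_k$ has spectral gap $\nu_k\Delta_{kk}^2$ \cite{vD}. Tensorizing its Poincar\'e inequality gives
$$\operatorname{Var}_\pi f\leq\sum_k\Delta_{kk}^{-2}\pi(w_k^2)\leq-\kappa^{-1}\pi(f\A f).$$
So the semigroup contracts mean-zero functions in $L^2(\pi)$ by $e^{-\kappa t}$, and $D_{\delta_0}(t)\leq\pi(0)^{-1/2}e^{-\kappa t}$.
\end{proof}

\subsection{Hitting times}\label{hitting}
For $u\in(-1,\infty)^d$ let $h_u(x)=\prod_j(1+u_j)^{x_j}$ and $g=g(u)=(I-P)u$. A service completion at $k$ multiplies $h_u$ on average by $(1+(Pu)_k)/(1+u_k)$, and $\lambda\cdot u=\nu\cdot g$. Therefore
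\begin{equation}\label{gen}
\frac{\A h_u(x)}{h_u(x)}=-\Phi(u)+\sum_{k:\,x_k=0}\frac{\mu_kg_k}{1+u_k},\qquad\Phi(u)=\sum_kg_k\left(\frac{\mu_k}{1+u_k}-\nu_k\right).
\end{equation}
Call $u$ a \emph{potential} if $g\geq0$, in which case $u=Kg\geq0$. Let $Q^i=(Q_{ji})_j$. The potentials with $g$ supported on $\{i\}$ are the vectors $\gamma Q^i$ with $\gamma\geq0$. They have $g_i=\gamma/K_{ii}$ and $\Phi(\gamma Q^i)=\varphi_i(\gamma)$.

\subsubsection{Upper bound.}
Fix $0<\alpha'<\alpha_e$, write $b_k=b_k(\alpha')$, and define the compact sets
$$B=\{u\text{ a potential}:u_k\leq b_k\text{ for all }k\},\qquad L=\{u\in B:\Phi(u)\leq\alpha'\}.$$

\begin{lemma}\label{extreme}
We have $\Phi\geq0$ on $B$. Every $u\in L$ satisfies $u_k<b_k$ for all $k$, and $h_u\leq H_{\alpha'}$.
\end{lemma}

\begin{proof}
For $u\in B$ and any $i,k$, the inequalities \eqref{b} give
$$\frac{\mu_i}{1+u_i}-\nu_i\geq\frac{K_{ii}\varphi_i(b_i)}{b_i}>\frac{\alpha'K_{ii}}{b_i}\geq\frac{\alpha'K_{ki}}{b_k}.$$
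Multiply by $g_i$ and sum over $i$. For $u\neq0$ we get $\Phi(u)>\alpha'u_k/b_k$, which proves the first two claims.

Now fix $x$. Among the maximizers of $u\mapsto h_u(x)$ on $L$, choose one for which $S=\{k:g_k>0\}$ has the fewest elements. Suppose that $|S|\geq2$.

The vectors $u$ for which $g$ vanishes off $S$ are parametrized by $v=(\log(1+u_k))_{k\in S}\in\mathbb{R}^S$, through
$$1+u_j=\omega_{j0}+\sum_{k\in S}\omega_{jk}e^{v_k}.$$
Here $\omega_{jk}$ is the probability that $k$ is the first node of $S$ on a route starting at $j$, and $\omega_{j0}$ is the probability that the route avoids $S$. In these coordinates $\log h_u(x)$ is convex, while
$$\Phi=\sum_{k\in S}\mu_k\Big(1-e^{-v_k}\Big(p_{k0}+\sum_{l=1}^dp_{kl}(1+u_l)\Big)\Big)-\lambda\cdot u$$
is smooth and concave.

Since $|S|\geq2$, there is a line in $\mathbb{R}^S$ through the maximizer that is orthogonal to the gradient of $\Phi$ there. By concavity, $\Phi\leq\alpha'$ on this line. Consider the largest segment of the line that contains the maximizer and on which $u\in B$. It is compact, and $u\in L$ along it. The constraints $u_k\leq b_k$ are therefore strict along the segment. It follows that the maximizer is an interior point, and that at an endpoint $g_k=0$ for some $k\in S$. A convex function on a segment with an interior maximum is constant. So the endpoint is also a maximizer, which contradicts the choice of $S$.

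Hence the maximizer is $\gamma Q^i$ for some $i$, with $0\leq\gamma\leq b_i$ and $\varphi_i(\gamma)\leq\alpha'$. This forces $\gamma\leq\gamma_i(\alpha')$, so the maximum is at most $H_{\alpha'}(x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{MGF}(i)]
Let $F\subset B$ be the set of potentials $u$ such that $u\leq u'$ for some $u'\in L$. It is compact. It contains all sufficiently small potentials, so it has positive Lebesgue measure. For $R>0$ define
$$V(x)=\frac{\int_Fh_u(x)e^{-R|u|}\,du}{\int_Fe^{-R|u|}\,du}.$$
By Lemma \ref{extreme}, $1\leq V\leq H_{\alpha'}$. Fix $x$, and let $U$ be a random point of $F$ with density proportional to $h_u(x)e^{-R|u|}$. By \eqref{gen},
\begin{equation}\label{AV}
\frac{\A V(x)}{V(x)}\leq-\E[\Phi(U)]+\sum_{k:\,x_k=0}\mu_k\E[g_k(U)].
\end{equation}

We first bound the sum. Lowering $u_k$ towards $(Pu)_k$ keeps $g_k$ nonnegative and does not decrease any other $g_l$, so it keeps $u$ in $F$. Given the other coordinates, the section of $F$ in the variable $u_k$ is thus empty or an interval with left endpoint $(Pu)_k$. If $x_k=0$, then $h_u(x)$ does not depend on $u_k$. The conditional law of $g_k(U)=U_k-(PU)_k$ is then an exponential law of rate $R$, conditioned to lie in an interval starting at $0$. Hence $\E[g_k(U)]\leq1/R$.

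Next fix $\alpha''\in(\alpha,\alpha')$, and let $L''=\{u\in B:\Phi(u)\leq\alpha''\}$. Let $w$ be a small positive multiple of $K(1,\dots,1)^\top$, which is a potential with positive coordinates. By compactness and the strict inequalities in Lemma \ref{extreme}, we may choose $w$ so that $L''+w\subset L\subset F$. There is $\delta>0$ such that $h_{u+w}(x)\geq(1+\delta)^{|x|}h_u(x)$ for all $u\in B$ and all $x$. Translating by $w$,
$$\Pb(U\in L'')\leq e^{R|w|}(1+\delta)^{-|x|}\,\Pb(U\in L''+w)\leq e^{R|w|}(1+\delta)^{-|x|}.$$

Since $\Phi\geq0$ on $F$, inequality \eqref{AV} becomes
$$\frac{\A V(x)}{V(x)}\leq-\alpha''\left(1-e^{R|w|}(1+\delta)^{-|x|}\right)+\frac1R\sum_k\mu_k.$$
Choose $R>\sum_k\mu_k/(\alpha''-\alpha)$. Then $\A V\leq-\alpha V$ outside a finite nonempty set $E$. So $e^{\alpha(t\wedge\tau_E)}V(X_{t\wedge\tau_E})$ is a nonnegative supermartingale, and Fatou's lemma gives $\E_x[e^{\alpha\tau_E}]\leq V(x)\leq H_{\alpha'}(x)$.
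\end{proof}

\subsubsection{Lower bound.}\label{lower}
Part (a) of the next lemma, applied to each node $i$, proves Theorem \ref{MGF}(ii). Part (b) will give lower bounds at fixed times.

\begin{lemma}\label{tilt}
Let $0<\alpha<\alpha_e$, fix a node $i$, and put $\gamma=\gamma_i(\alpha)$ and $h=h_{\gamma Q^i}$.
\begin{enumerate}
\item[(a)] For every finite nonempty $E$ and every $x$, $\E_x[e^{\alpha\tau_E}]\geq h(x)/\max_Eh$.
\item[(b)] There is $c>0$ such that, for every node $j$ and every $t\geq0$,
$$\sum_{n\geq1}(1+\gamma Q_{ji})^{-n}\,\Pb\left(X^0_t=0,\ X_t^{ne_j}\neq0\right)\geq ce^{-\alpha t}.$$
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z_k=1+\gamma Q_{ki}$ and $z_0=1$. Let $\hat\Pb$ be the law under which the clocks have rates $\lambda_kz_k$ and $\mu_kp_{kl}z_l/z_k$. These rates define a Jackson network with the same routing graph. We claim that its loads are $\hat\rho_k=y_kz_k/\mu_k$, where $y_k=\nu_k+a_i\gamma K_{ik}$.

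Indeed, $y(I-P)=\lambda+a_i\gamma e_i$ and $y_i=\nu_iz_i$. With these loads, the flows into and out of node $k$ are
$$z_k\big(\lambda_k+(yP)_k\big)=z_k\big(y_k-a_i\gamma\mathbf{1}_{\{k=i\}}\big)\qquad\text{and}\qquad y_k\Big(z_k-\frac{\gamma}{K_{ii}}\mathbf{1}_{\{k=i\}}\Big),$$
and they are equal. By \eqref{b}, $\gamma Q_{ki}\leq b_k$ and
$$\frac{a_i\gamma K_{ik}}{\nu_k}=\gamma Q_{ik}\frac{a_i}{a_k}\leq b_iQ_{ik}\frac{b_k^2}{b_i^2}\leq b_k.$$
Hence $\hat\rho_k\leq\rho_k(1+b_k)^2<1$. The new network is stable, with stationary distribution $\hat\pi=\pi_{\hat\rho}$.

The pair $(X^0_t,X^x_t)$ is a Markov chain, and each of its jumps changes the second component. Under $\hat\Pb$, a jump that takes this component from $x'$ to $x''$ has its rate multiplied by $h(x'')/h(x')$. On the history of the pair up to time $t$ we therefore have
\begin{equation}\label{RN}
\frac{d\Pb}{d\hat\Pb}=\frac{h(x)}{h(X^x_t)}\exp\left(\int_0^t\frac{\A h}{h}(X^x_s)\,ds\right)\geq\frac{h(x)}{h(X_t^x)}e^{-\alpha t},
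\end{equation}
because $\A h/h\geq-\varphi_i(\gamma)=-\alpha$ by \eqref{gen}. The same holds at the hitting time of $X^x$ to $E$, which is finite under both laws. This gives (a).

For (b), apply \eqref{RN} with $x=ne_j$ to the event $\{X^0_t=0,\ |X_t^{ne_j}|=1\}$. The sum in (b) is then at least
$$\frac{e^{-\alpha t}}{1+\gamma}\sum_{n\geq1}\hat\Pb\left(X^0_t=0,\ |X_t^{ne_j}|=1\right).$$
On $\{X^0_t=0\}$, the sequence $n\mapsto|X^{ne_j}_t|$ starts at $0$ and has increments $0$ or $1$. It tends to infinity, since only finitely many clocks ring by time $t$. So it takes the value $1$, and the last sum is at least $\hat\Pb(X^0_t=0)$. By monotonicity this is at least $\hat\pi(0)$.
\end{proof}

\subsection{Perturbed networks}
Suppose that the network is in equilibrium under parameters $r_0$, with loads $\sigma\in(0,1)^d$, and that the parameters change to $r$ at time $0$. Any of the arrival rates, service rates and routing probabilities may change. The initial distribution is $\pi_\sigma$, and all other notation refers to $r$. The expectation $\E(1+\gamma)^{N_i}$ is finite exactly when $\sigma_j(1+\gamma Q_{ji})<1$ for all $j$. Thus
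\begin{equation}\label{closed}
\theta=\theta(\pi_\sigma)=\min_if_i(s_i),\qquad s_i=\max_j\frac{\sigma_jQ_{ji}}{1-\sigma_j+\sigma_jQ_{ji}}.
\end{equation}
Since $s_i\geq\sigma_i$, we have $\theta<\kappa\leq\as$ as soon as some old load is close enough to one.

\begin{theorem}\label{perturbed}
Consider a network started from $\pi_\sigma$, and let $\theta$ be given by \eqref{closed}.
\begin{enumerate}
\item[(i)] If $\theta<\as$, then $ce^{-\theta t}\leq D_{\pi_\sigma}(t)\leq e^{-\theta t+o(t)}$ for some $c>0$ and all large $t$.
\item[(ii)] For Lebesgue-almost every $\sigma\in(0,1)^d$, $\alpha(\pi_\sigma)=\min\{\theta,\as\}$.
\item[(iii)] The same equality holds if $\sigma\geq\rho$ or $\sigma\leq\rho$, and for every node $i$ there is a node $j$ with $\sigma_j\neq\rho_j$ and $Q_{ji}>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The upper bound is Theorem \ref{main}(i). Choose $i$ and then $j$ attaining the minimum and the maximum in \eqref{closed}. Since $0<\theta<\alpha_e$, we have $\gamma_i(\theta)=1/s_i-1$, that is, $1+\gamma_i(\theta)Q_{ji}=1/\sigma_j$. Let $Y\sim\pi_\sigma$. As $Y\geq Y_je_j$, Lemma \ref{tilt}(b) gives
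$$\Pb(X^0_t=0)-\Pb(X^Y_t=0)\geq\sum_{n\geq1}(1-\sigma_j)\sigma_j^n\,\Pb\left(X^0_t=0,\ X^{ne_j}_t\neq0\right)\geq ce^{-\theta t}.$$
The left side is at most $D_{\pi_\sigma}(t)+D_{\delta_0}(t)$, and $D_{\delta_0}(t)=o(e^{-\theta t})$.

(ii), (iii) By Theorem \ref{main}, the equality holds outside $\mathcal{N}=\{\sigma:\alpha(\pi_\sigma)>\as\}$. We claim that $\mathcal{N}$ contains no pair $\sigma\leq\sigma'$ such that every node can be reached from $J=\{j:\sigma_j<\sigma'_j\}$.

Suppose it does, and choose $\alpha>\as$ below both rates. Let $Y'\sim\pi_{\sigma'}$. Let the $W_j$ be independent of $Y'$ and of each other, with $\Pb(W_j\geq n)=(\sigma_j/\sigma_j')^n$, so that $W_j=\infty$ for $j\notin J$. Then $Y=\min\{Y',W\}$ has law $\pi_\sigma$, and $\Pb(Y=0,Y'=y)>0$ for every $y$ supported on $J$. By Lemma \ref{ordered} in the Appendix, $\E[e^{\alpha T_y}]<\infty$ for all such $y$.

Every state $x$ can be reached from some such $y$ by finitely many rings of service clocks, during which $X^0$ stays at $0$. By the strong Markov property, $\E[e^{\alpha T_x}]<\infty$ for all $x$. This contradicts Lemma \ref{star} and proves the claim.

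Since $\rho\in\mathcal{N}$, the claim gives (iii). It also shows that each line parallel to $(1,\dots,1)$ meets $\mathcal{N}$ at most once. The set $\mathcal{N}$ is Borel, because $D_{\pi_\sigma}(t)$ is continuous in $\sigma$ and nonincreasing in $t$. Fubini's theorem gives (ii).
\end{proof}

\begin{remark}
For $\sigma\neq\rho$, the reachability condition in (iii) can always be arranged. The nodes that cannot be reached from a changed load form a network in equilibrium. Its output streams up to time $t$ are independent Poisson processes, independent of its state at time $t$ \cite[Chapter 2]{Kelly}. So $D_{\pi_\sigma}(t)$ equals the corresponding distance for the network of the remaining nodes, fed by these streams, and the theorem applies to that network.
\end{remark}

\subsubsection{Queues in series.}\label{series}
The time reversal of a network is again a network \cite{Kelly}, and hence is stochastically ordered. Writing $p_t$ and $\tilde p_t$ for the two transition functions,
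$$\frac{p_t(0,y)}{\pi(y)}=\frac{\tilde p_t(y,0)}{\pi(0)}\leq\frac{\tilde p_t(0,0)}{\pi(0)}=\frac{p_t(0,0)}{\pi(0)}.$$
Therefore $p_t(0,0)-\pi(0)\leq D_{\delta_0}(t)\leq p_t(0,0)/\pi(0)-1$ in every network.

For queues in series we have $a_i=\lambda$, $m_i=\mu_i$ and $Q_{ji}=\mathbf{1}_{\{j\leq i\}}$. Theorems \ref{dw} and \ref{main} then give $\as=\alpha_e\geq\theta$. In each case of Theorem \ref{perturbed}, the convergence rate is thus
$$\min_if_i\Big(\max_{j\leq i}\sigma_j\Big).$$
In the example of the Introduction, $\lambda=1$, $\mu=(4,100,5)$ and $\sigma=(\frac14,\frac9{10},\frac15)$. The three terms are $1$, $\frac{89}{9}$ and $\frac7{18}$.

\begin{remark}
Taking $d=1$ shows that Theorem \ref{gaj} gives the exact rate for all $\lambda_0\neq\lambda$, which closes the gap left in \cite{GAJ}. The appendix of \cite{GAJ} derives a second lower bound on the rate and suggests that it is sometimes larger. It is never larger. As a function of $v=\log(\mu/\lambda_0)\in[0,\log\sqrt{\mu/\lambda}]$, it is the chord of the concave function $\lambda+\mu-\mu e^{-v}-\lambda e^v$.
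\end{remark}

\subsubsection{Outages.}
Theorem \ref{main} also covers initial distributions that are not of product form. Suppose that the network is in equilibrium, and that all servers then stop for an independent random time $S$ while arrivals continue. Assume that $\xi=\sup\{s:\E[e^{sS}]<\infty\}$ is positive and finite, and let $\eta$ be the law of the state when service resumes. Then
$$\E(1+\gamma)^{N_i}=\pi(h_{\gamma Q^i})\,\E[e^{a_i\gamma S}].$$
Since $\theta(\pi)=\alpha_e$ by \eqref{integrable} and \eqref{piH}, we obtain $\theta(\eta)=\min_if_i\big(a_i/(a_i+\xi)\big)$. This is the exact rate of recovery whenever it is below $\as$, and in particular for all small enough $\xi$.

\section{Conclusion}
We have characterized the initial distributions from which a stable single-server Jackson network converges at a smaller exponential rate than it does from the empty state, and found that rate. It is the rate of the slowest of $d$ effective M/M/1 queues, each started with the customers who will visit its node. For almost every vector of old loads, the rate after a perturbation is therefore the minimum of a closed form and the single constant $\as$. We have not determined $\as$ for general routing beyond $\kappa\leq\as\leq\alpha_e$. We also leave open the rate on the exceptional null set in Theorem \ref{perturbed}(ii), and the subexponential factor in Theorem \ref{perturbed}(i).

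\appendix
\section*{Appendix}
Here we prove the two facts about the coupling that were used above. The first says that the coupling loses nothing on the exponential scale for ordered initial conditions.

\begin{lemma}\label{ordered}
Let $Y\leq Y'$ have laws $\eta$ and $\eta'$, and let $T=\inf\{t:X^Y_t=X^{Y'}_t\}$. If $\alpha<\min\{\alpha(\eta),\alpha(\eta')\}$, then $\E[e^{\alpha T}]<\infty$.
\end{lemma}

\begin{proof}
For an integer $n\geq1$ let $\psi(x)=\min\{|x|,n\}$. The difference $\psi(X^{Y'}_t)-\psi(X^Y_t)$ is nonnegative, and it is at least $1$ if $T>t$ and $|X^Y_t|<n$. Hence
$$\Pb(T>t)\leq n\big(D_\eta(t)+D_{\eta'}(t)\big)+D_\eta(t)+\pi(|x|\geq n).$$
The tails of $\pi$ are exponential, so taking $n=\lceil Ct\rceil$ with $C$ large proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{star}]
Let $\beta=\sup\{\alpha\geq0:\E[e^{\alpha T_x}]<\infty\text{ for all }x\}$. Lemma \ref{ordered} with $Y=0$ and $Y'\sim\pi$ gives $\as\leq\beta$.

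Let $0<\alpha<\beta$ and $\alpha<\alpha'<\alpha_e$, and take $E$ from Theorem \ref{MGF}(i). When $X^x$ first enters $E$, at a state $y$, the process $X^0$ lies between $0$ and $y$. By monotonicity and the strong Markov property,
\begin{equation}\label{Tx}
\E[e^{\alpha T_x}]\leq\E_x[e^{\alpha\tau_E}]\,\max_{y\in E}\E[e^{\alpha T_y}]\leq CH_{\alpha'}(x).
\end{equation}
For $Y\sim\pi$, \eqref{piH} now gives $D_{\delta_0}(t)\leq\Pb(T_Y>t)\leq Ce^{-\alpha t}$. Thus $\as\geq\min\{\beta,\alpha_e\}$, and it remains to prove that $\beta\leq\alpha_e$.

Suppose that $\beta>\alpha_e$. Choose $i$ with $(\sqrt{m_i}-\sqrt{a_i})^2=\alpha_e$, and consider the nondecreasing convex function
$$\Lambda(\alpha)=\limsup_{n\to\infty}\frac1n\log\E\left[e^{\alpha T_{ne_i}}\right].$$
We show that $\Lambda$ is finite on $[0,\beta)$ but has infinite left derivative at $\alpha_e$, which is impossible.

Let $T^{(k)}$ be the meeting time of the processes from $ke_i$ and $(k+1)e_i$, so that $T_{ne_i}=\max_{k<n}T^{(k)}$. Fix a route from the outside that visits $i$ only at its end. For some $\epsilon\in(0,1)$, with probability at least $\epsilon^k$ the first clock rings bring $k$ customers to $i$ along this route, one after another. This takes the pair $(0,e_i)$ to $(ke_i,(k+1)e_i)$. Hence $\E[e^{\alpha T^{(k)}}]\leq\epsilon^{-k}\E[e^{\alpha T_{e_i}}]$, and $\Lambda\leq\log(1/\epsilon)$ on $[0,\beta)$.

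Now let $0<\alpha<\alpha_e$. Take $j=i$ in Lemma \ref{tilt}(b), multiply by $e^{\alpha t}$, and integrate over $t$. This shows that $\sum_n(1+\gamma_i(\alpha))^{-n}\E[e^{\alpha T_{ne_i}}]=\infty$. Together with \eqref{Tx} as $\alpha'\downarrow\alpha$, it gives
\begin{equation}\label{Lambda}
\log(1+\gamma_i(\alpha))\leq\Lambda(\alpha)\leq\max_k\log(1+\gamma_k(\alpha)Q_{ik}).
\end{equation}
Write $b_k=b_k(\alpha_e)$. As $\alpha\uparrow\alpha_e$ the two roots for node $i$ merge, so $\gamma_i(\alpha)\to b_i$ and $\Lambda(\alpha_e)\geq\log(1+b_i)$.

On the other hand, for some $c>0$, all $k$, and all $\alpha<\alpha_e$ close to $\alpha_e$,
$$\gamma_k(\alpha)\leq b_k\left(1-c\sqrt{\alpha_e-\alpha}\right).$$
If $(\sqrt{m_k}-\sqrt{a_k})^2>\alpha_e$, this holds because $\gamma_k(\alpha)$ tends to a limit below $b_k$. Otherwise it holds because the discriminant in \eqref{root} has a simple zero at $\alpha_e$. Since $Q_{ik}b_k\leq b_i$, the upper bound in \eqref{Lambda} yields
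$$\Lambda(\alpha_e)-\Lambda(\alpha)\geq c\sqrt{\alpha_e-\alpha}.$$
So the left derivative at $\alpha_e$ is infinite, and the proof is complete.
\end{proof}

\end{document}
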